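\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\au}{\alpha_{\mathrm u}}

\title{The decay-rate bound for adaptive epidemics over\\
activity-driven networks: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the upper bound of Ogura, Preciado, and Masuda on the
decay rate of adaptive epidemics over activity-driven networks. We replace its
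spectral derivation by a short argument about one weighted count of the infected
nodes, using only the union bound and the intermediate value theorem. As Hota and
Gupta noticed, the original derivation uses the acceptance rate of the node that
proposes an edge, whereas the model is defined with that of the node that receives
the proposal. Our argument covers both conventions, for all network sizes and
parameter values. Under the first, it gives exactly the original bound. Under the
second, it gives a corrected closed-form bound, which equals the original one when
all acceptance rates are equal. We prove by explicit examples that, under the second
convention, the original bound is false in general.
\end{abstract}

\section{Introduction}

How quickly an infection disappears from a population depends both on the turnover
of contacts and on the precautions taken by infected individuals. The
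activity-driven network of Perra et al.~\cite{Perra} is a standard model of the
first effect. Ogura, Preciado, and Masuda~\cite{OPM} combined it with the second in
an adaptive susceptible-infected-susceptible (A-SIS) model, in which infected nodes
propose fewer contacts and decline some of those proposed to them. Their main
theorem \cite[Theorem~3.3]{OPM} bounds the decay rate $\alpha$ of this $2^n$-state
Markov chain by an explicit quantity $\au$, on which their containment strategies
are based. Their proof dominates the infection probabilities by an $n$-dimensional
linear system, passes to its spectral radius, reduces a matrix of rank at most two
to a $2\times2$ matrix, and analyzes the eigenvalues of the latter.

Hota and Gupta~\cite{HG} pointed out that this proof exchanges two indices. In the
model, the acceptance rate belongs to the recipient of a proposal, but the
calculation uses that of the initiator. They noted that the theorem is unaffected
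when all acceptance rates are equal, and reported simulations at odds with it
otherwise. For the model as defined, they followed the method of~\cite{OPM} to bound
$\alpha$ by the spectral radius of an $n\times n$ matrix, without a closed form.

In this paper, we give one short proof that serves both conventions. We weight each
node by its probability, when infected, of meeting a fictitious average node, where
the average is taken with these same weights. The weighted number of infected nodes
then satisfies a scalar inequality whose coefficient is the desired bound. Under the
initiator convention, which is the one analyzed in~\cite{OPM}, we obtain
$\alpha\le\au$ with no restriction on the parameters. Under the recipient
convention, we obtain a corrected closed form $\au^*$, together with an explicit
condition under which $\alpha\le\au$ still holds. Some condition is unavoidable,
because we also give examples in which $\alpha>\au$.

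Our argument is related to several earlier ones. The union bound is the estimate
behind \cite[Proposition~3.2]{OPM}. Certifying decay by a positive linear functional
is classical for positive systems~\cite{FR}. Eigenvectors that are affine in the
nodal parameters appear in \cite[Appendix~A]{OPM} and, for the aggregated
non-adaptive network, in the self-consistency calculation of Speidel et
al.~\cite[Appendix~F]{Speidel}. The simplification here comes from constructing
weights that are positive from the outset and applying them directly to the
stochastic process, so that no spectral analysis is left to do.

We describe the model in Section~\ref{sec:setting} and prove the bounds in
Section~\ref{sec:decay}, without using any result of the works above.
Section~\ref{sec:accuracy}, on which the proof does not depend, shows that the
correction is necessary.

\section{Problem setting}\label{sec:setting}

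In this section, we recall the model and compute the probability that a susceptible
node meets an infected one.

\subsection{Activity-driven A-SIS model}

Consider nodes $v_1,\dots,v_n$ and an integer $m$ with $1\le m\le n-1$. Node $v_i$
has an activity rate $a_i$, an adaptation factor $\chi_i$, and an acceptance rate
$\pi_i$. These numbers, the infection rate $\beta$, and the recovery rate $\delta$
all lie in $(0,1]$.

\begin{definition}[cf.~{\cite[Definition~2.3]{OPM}}]\label{def:model}
Every node is susceptible or infected. The step from time $t$ to time $t+1$ has the
following stages, with all random choices made independently.
\begin{enumerate}
\item Node $v_i$ is activated with probability $a_i$ if it is susceptible and
$\chi_ia_i$ if it is infected. An activated node proposes an edge to each member of
a uniformly chosen set of $m$ other nodes.
\item A proposal to a susceptible node is always accepted. A proposal from $v_i$ to
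an infected node $v_j$ is accepted with probability
\[
\pi_i\ \text{ under the \emph{initiator rule} (I)},\qquad
\pi_j\ \text{ under the \emph{recipient rule} (R)}.
\]
Two nodes are adjacent at time $t$ if at least one proposal between them is accepted
in this step.
\item Each node infected at time $t$ transmits the infection to each of its
susceptible neighbors with probability $\beta$, and is itself susceptible at time
$t+1$ with probability $\delta$.
\end{enumerate}
\end{definition}

\begin{remark}
Rule (R) is the one written in \cite[Definition~2.3]{OPM}. Rule (I) gives the
probability used in \cite[equation~(19)]{OPM} and in everything derived from it. The
two rules define the same process when $\pi_1=\dots=\pi_n$.
\end{remark}

\subsection{Contact probabilities}

As in~\cite{OPM}, put $\bar m=m/(n-1)$, $\phi_i=\bar m\chi_ia_i$, and
$\psi_i=\bar m\pi_ia_i$. Fix the states of all nodes at time $t$, with $v_i$
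susceptible and $v_j$ infected. Node $v_j$ creates an edge to $v_i$ with probability
$\phi_j$. Independently, $v_i$ creates an edge to $v_j$ with probability
$\bar ma_i\pi_i$ under (I) and $\bar ma_i\pi_j$ under (R). Hence
\begin{equation}\label{eq:contact}
\Pr(\text{$v_i$ and $v_j$ are adjacent})=\phi_j+b_ig_j,
\end{equation}
where
\begin{equation}\label{eq:bg}
(b_i,\,g_j)=
\begin{cases}
(\psi_i,\ 1-\phi_j) & \text{under (I)},\\
(\bar ma_i,\ \pi_j(1-\phi_j)) & \text{under (R)}.
\end{cases}
\end{equation}
In both cases $\phi_j>0$, $g_j\ge0$, and $0<b_i\le1$.

\section{Decay rate}\label{sec:decay}

In this section, we define the decay rate and bound it under both rules at once.

\subsection{Definition}

Let $x_i(t)$ be the indicator that $v_i$ is infected at time $t$, and let
$p_i(t)=E[x_i(t)]$. Thus $\norm{p(t)}=\sum_ip_i(t)$ is the expected number of
infected nodes.

\begin{definition}\label{def:rate}
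The \emph{decay rate} is
$\alpha=\max_{x(0)}\limsup_{t\to\infty}\norm{p(t)}^{1/t}$.
\end{definition}

The preprint version of \cite[Definition~3.1]{OPM} displays the logarithm of this
number, which is never positive and would make the bound vacuous. The quantity used
in equation~(6) and in the proof there is the one in Definition~\ref{def:rate}.

\subsection{An upper bound}

Products of vectors are taken entrywise. For $\xi\in\mathbb R^n$, write
$\av{\xi}=n^{-1}\sum_i\xi_i$, $\av{\xi}_a=\av{a\xi}$, and
$\av{\xi}_{a^2}=\av{a^2\xi}$. The following proposition contains the whole argument.

\begin{proposition}\label{prop:main}
Under either rule, there are weights $w_1,\dots,w_n>0$ such that
$V(t)=\sum_iw_ix_i(t)$ satisfies
\begin{equation}\label{eq:drift}
E[V(t+1)]\le(1-\delta+\beta n\lambda)\,E[V(t)]
\end{equation}
for all $t\ge0$, where $\lambda$ is the larger root of
\begin{equation}\label{eq:quadratic}
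(\lambda-\av{\phi})(\lambda-\av{bg})=\av{g}\av{b\phi}.
\end{equation}
\end{proposition}

\begin{proof}
The continuous function $\theta\mapsto\sum_i(b_i-\theta)(\phi_i+\theta g_i)$ is
positive at $0$ and nonpositive at $1$, so it vanishes at some $\theta\in(0,1]$. Set
$w_i=\phi_i+\theta g_i>0$ and $\lambda=\av{w}$. The choice of $\theta$ says that
$\av{bw}=\theta\lambda$. Therefore, for every $j$,
\begin{equation}\label{eq:key}
\sum_{i=1}^nw_i(\phi_j+b_ig_j)=n\lambda\phi_j+n\theta\lambda g_j=n\lambda w_j.
\end{equation}

A node is infected at time $t+1$ only if it was infected and did not recover, or if
some infected node transmitted to it. By \eqref{eq:contact} and the union bound,
\[
E[x_i(t+1)\mid x(t)]\le(1-\delta)x_i(t)+\beta\sum_{j=1}^n(\phi_j+b_ig_j)x_j(t).
\]
Multiplying by $w_i$, summing over $i$ with the help of \eqref{eq:key}, and taking
expectations gives \eqref{eq:drift}.

Finally, the identities $\av{w}=\lambda$ and $\av{bw}=\theta\lambda$ read
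\[
\lambda-\av{\phi}=\theta\av{g},\qquad \lambda-\av{bg}=\av{b\phi}/\theta.
\]
Their product is \eqref{eq:quadratic}. Both right-hand sides are nonnegative, so
$\lambda$ is at least the mean $(\av{\phi}+\av{bg})/2$ of the two roots, and is thus
the larger one.
\end{proof}

Writing out $\lambda$ yields the main theorem. Part~(i) is the bound of
\cite[Theorem~3.3]{OPM}, with the same constant, and part~(ii) is its correction for
rule (R). We abbreviate
\begin{align*}
A&=\av{\chi}_a, & r&=\av{\chi\pi}_{a^2}\bigl(1-\bar m\av{\chi}_a\bigr),\\
B&=\av{\pi}_a-\bar m\av{\chi\pi}_{a^2}, &
r^*&=\av{\chi}_{a^2}\bigl(\av{\pi}-\bar m\av{\chi\pi}_a\bigr).
\end{align*}

\begin{theorem}\label{thm:main}
Let
\begin{align}
\kappa&=\frac{A+B+\sqrt{(A+B)^2+4(\av{\chi\pi}_{a^2}-\av{\chi}_a\av{\pi}_a)}}{2},
\label{eq:kappa}\\
\kappa^*&=\frac{A+B+\sqrt{(A-B)^2+4r^*}}{2}.\label{eq:kappastar}
\end{align}
The following hold for all parameter values allowed in Section~\ref{sec:setting}.
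\begin{enumerate}
\item[\upshape(i)] Under rule {\upshape(I)},
$\alpha\le\au:=1-\delta+\kappa\bar mn\beta$.
\item[\upshape(ii)] Under rule {\upshape(R)},
$\alpha\le\au^*:=1-\delta+\kappa^*\bar mn\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Iterating \eqref{eq:drift} gives
\[
(\min_iw_i)\,\norm{p(t)}\le E[V(t)]\le(1-\delta+\beta n\lambda)^t\,V(0),
\]
so $\alpha\le1-\delta+\beta n\lambda$. By \eqref{eq:bg}, we have $\av{\phi}=\bar mA$
and $\av{bg}=\bar mB$ under both rules, while $\av{g}\av{b\phi}$ equals $\bar m^2r$
under (I) and $\bar m^2r^*$ under (R). Solving \eqref{eq:quadratic} gives
$\lambda=\bar m\kappa^*$ under (R). Under (I) it gives $\lambda=\bar m\kappa$,
because
\begin{equation}\label{eq:disc}
(A-B)^2+4r=(A+B)^2+4(r-AB),\qquad
r-AB=\av{\chi\pi}_{a^2}-\av{\chi}_a\av{\pi}_a.
\end{equation}
This proves both parts.
\end{proof}

The next corollary recovers the original bound under rule (R). Its last assertion
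was noted in \cite[Remark~2]{HG}.

\begin{corollary}\label{cor:original}
Under rule {\upshape(R)}, we have $\alpha\le\au$ whenever $r^*\le r$. In particular,
$\alpha\le\au$ if all acceptance rates are equal.
\end{corollary}

\begin{proof}
By \eqref{eq:disc}, replacing $r^*$ by $r$ in \eqref{eq:kappastar} gives $\kappa$.
Hence $r^*\le r$ implies $\kappa^*\le\kappa$. If all $\pi_i$ are equal, then
$r^*=\pi_1\av{\chi}_{a^2}(1-\bar m\av{\chi}_a)=r$, and so $\au^*=\au$.
\end{proof}

\begin{remark}
Under rule (I), identity \eqref{eq:key} says that $w$ is a left eigenvector of the
matrix $\mathcal A$ in~\cite{OPM}. Since $w$ is positive by construction, we never
need the rank of $\mathcal A$, its other eigenvalues, a sign estimate for the
discriminant, or the relation between spectral radii and matrix powers.
\end{remark}

\section{Accuracy of the upper bounds}\label{sec:accuracy}

In this section, we work under rule (R) and show that $\au^*$ cannot be replaced by
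$\au$ in Theorem~\ref{thm:main}(ii). Both examples use the following population. Let
$n$ be even and $0<\epsilon<1$. Half of the nodes have
$(a_i,\chi_i,\pi_i)=(1,\epsilon,\epsilon)$, and the other half have
$(a_i,\chi_i,\pi_i)=(\epsilon,1,1)$. Then $\av{\chi}_a=\av{\pi}_a=\epsilon$ and
$\av{\chi\pi}_{a^2}=\epsilon^2$, while
$\av{\chi}_{a^2}=\av{\chi\pi}_a=\epsilon(1+\epsilon)/2$ and
$\av{\pi}=(1+\epsilon)/2$. Hence
\begin{equation}\label{eq:population}
\kappa=2\epsilon-\bar m\epsilon^2<2\epsilon,\qquad
r^*=\tfrac14\,\epsilon(1+\epsilon)^2(1-\bar m\epsilon).
\end{equation}

\subsection{Two nodes}

The smallest network already gives a counterexample.

\begin{example}
Let $n=2$, $m=1$, and $\beta=\delta=1$, and let $v_1$ be the node with activity rate
$1$. By \eqref{eq:population}, $\au=2\kappa<4\epsilon$. If only $v_1$ is infected,
it is activated with probability $\epsilon$, in which case only $v_2$ is infected at
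the next time. If only $v_2$ is infected, then $v_1$ surely proposes an edge and
$v_2$ surely accepts, so only $v_1$ is infected at the next time. Starting with only
$v_1$ infected, we thus have $\norm{p(2t)}\ge\epsilon^t$. For $\epsilon\le1/16$,
\[
\alpha\ge\sqrt\epsilon\ge4\epsilon>\au.
\]
\end{example}

\subsection{Large networks}

When $\delta=1$, the weights of Proposition~\ref{prop:main} also give a lower bound.
It shows that $\alpha/\au^*$ is then close to $1$ if $n\beta$ is small and
$n\kappa^*$ is large.

\begin{proposition}\label{prop:lower}
Under rule {\upshape(R)} with $\delta=1$ and $\beta<1$,
\[
\alpha\ge(1-\beta)^{n-2}\,(\kappa^*-2/n)\,\bar mn\beta.
\]
\end{proposition}

\begin{proof}
Denote the right-hand side by $c$. We may assume $c>0$. Let $U(t)=V(t)$ if exactly
one node is infected at time $t$, and let $U(t)=0$ otherwise. Suppose that only
$v_j$ is infected, and let $i\ne j$. Node $v_j$ surely recovers and has at most
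$n-2$ neighbors other than $v_i$. Hence $v_i$ is the only infected node at the next
time with probability at least $\beta(1-\beta)^{n-2}(\phi_j+b_ig_j)$. Since
$\phi_j+b_jg_j\le2\bar m$ and $\lambda=\bar m\kappa^*$, identity \eqref{eq:key}
gives
\begin{equation}\label{eq:offdiag}
\sum_{i\ne j}w_i(\phi_j+b_ig_j)\ge(n\kappa^*-2)\,\bar m\,w_j.
\end{equation}
It follows that $E[U(t+1)]\ge c\,E[U(t)]$. Starting with only $v_1$ infected, we
obtain $(\max_iw_i)\norm{p(t)}\ge E[U(t)]\ge c^tw_1$, and so $\alpha\ge c$.
\end{proof}

\begin{example}
Take $\epsilon=1/100$, any even $n\ge100$, any $m$, $\delta=1$, and
$\beta\le1/(3n)$. Since $A,B\ge0$, equations \eqref{eq:kappastar} and
\eqref{eq:population} give $\kappa^*\ge\sqrt{r^*}\ge0.05$ and $\kappa<0.02$.
Moreover, $(1-\beta)^{n-2}\ge1-n\beta\ge2/3$. Proposition~\ref{prop:lower} yields
\[
\alpha\ge\tfrac23\,(0.05-0.02)\,\bar mn\beta=0.02\,\bar mn\beta>\au.
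\]
\end{example}

\begin{remark}
The bound of \cite[Theorem~3]{HG} is the spectral radius of the matrix with diagonal
entries $1-\delta$ and off-diagonal entries $\beta(\phi_j+b_ig_j)$. The spectral
radius of a nonnegative matrix $F$ lies between the smallest and the largest of the
ratios $(w^\top F)_j/w_j$ for any positive vector $w$ \cite[Section~8.1]{HJ}. By
\eqref{eq:key} and \eqref{eq:offdiag}, their bound therefore lies in
$[\au^*-2\bar m\beta,\ \au^*]$. The closed form thus gives up at most $2\bar m\beta$.
\end{remark}

\section{Conclusion}

In this paper, we have bounded the decay rate of the activity-driven A-SIS model by
following a single weighted count of the infected nodes. Under the initiator rule,
this proves the bound of Ogura, Preciado, and Masuda for all parameter values
without spectral analysis. Under the recipient rule, we have shown that their bound
holds when $r^*\le r$ and is false in general, and that the same proof supplies a
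closed-form replacement valid for all parameter values.

\end{document}
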